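# Entropic Value-at-Risk: Short Proofs of Coherence and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** The *entropic value-at-risk* (EVaR) of Ahmadi-Javid is a coherent risk measure, and it equals the largest expected loss over a relative-entropy ball. We give short, self-contained proofs of both facts, for every confidence level $1-\alpha$ with $0<\alpha\le1$ and every loss whose moment-generating function is finite on $[0,+\infty[$. Coherence follows from the convexity of a single set. The dual representation follows from minimizing one function of one real variable, with no duality theorem and no separate treatment of degenerate distributions. For $0<\alpha<1$, a truncation extends the representation to arbitrary real losses, the supremum being taken over the measures in the ball under which the loss is integrable.

**Keywords** Chernoff inequality · Coherent risk measure · Duality · Entropic value-at-risk (EVaR) · Exponential tilting · Relative entropy

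## 1 Introduction

Since the work of Artzner et al. [1], two questions are asked of any proposed risk measure: whether it is coherent, and which set of probability measures represents it. Ahmadi-Javid [2] built the *entropic value-at-risk* (EVaR) from the Chernoff inequality and answered both. His main theorem [2, Theorem 3.1] states that the EVaR is coherent. Its dual form [2, Theorem 3.3] identifies the representing set, for bounded losses, as a relative-entropy ball. The same risk measure was studied by Föllmer and Knispel [3].

In [2], coherence is deduced from the joint convexity of $(X,t)\mapsto t\ln \mathrm E(e^{X/t})$. The printed proof of this convexity uses the inequality $\ln \mathrm E(e^{A})+\ln \mathrm E(e^{B})\ge\ln \mathrm E(e^{A+B})$, which fails for bounded nonconstant $A=B$; corrections to the paper appeared in [4]. The shortest earlier proofs known to us rest on Hölder's inequality. Pinelis [5] obtains the joint convexity in this way. Subadditivity is also a lemma of Rio [6] on inverse Legendre transforms; see [7] for its history and a short proof.

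Earlier proofs of the dual representation follow two routes. The first is convex duality. In [2], the Donsker–Varadhan formula is followed by an exchange of an infimum and a supremum. Delbaen [8] remarks that this argument relies on the weak compactness of relative-entropy balls. See [9, 10] for recent treatments by convex duality, and [11] for unbounded losses. The second route seeks an exponentially tilted measure on the boundary of the ball. Such a measure need not exist, even for a bounded loss, so the exceptions need their own arguments. Breuer and Csiszár [12, Sects. 4 and 5] treat a generic case and three pathological ones.

This paper simplifies both proofs. For coherence, we write the EVaR as the best constant in a family of pointwise bounds on the loss. The four axioms then say that such bounds can be shifted, added, weakened and scaled. For duality, we fix a number $m$ below the EVaR of $X$ and minimize $\mathrm E(e^{z(X-m)})$ over $z\ge0$. The definition of the EVaR guarantees both that a minimizer exists and that the corresponding tilted measure lies in the ball.

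The statements are known, and the devices we use are classical. Describing a risk measure by a cone of acceptable positions is due to [1]. The weighted average in our coherence proof is familiar from the usual proofs of the Hölder and Minkowski inequalities; related arguments appear in Nemirovski and Shapiro [13] and Aumann and Serrano [14]. Tilting at the minimizer of a moment-generating function is used in the proof of Cramér's theorem [15, Sect. 2.2] and in Rogers's construction of martingale measures [16]. The inverse relation between prescribing the mean and prescribing the entropy is explained in [12]. Our contribution is an arrangement of these ideas that needs none of the auxiliary theorems or case distinctions above.

Section 2 fixes the notation. Section 3 contains the two proofs, and Sect. 4 removes the moment assumption for $\alpha<1$. Section 5 concludes.

## 2 Mathematical Preliminaries

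Fix a probability space $(\Omega,\mathbf F,P)$. Let $\mathbf L$ be the set of real random variables on it, and put $M_X(z):=\mathrm E(e^{zX})$. As in [2], $\mathbf L_{M^+}$ consists of the $X\in\mathbf L$ with $M_X(z)<+\infty$ for all $z\ge0$. This set contains all bounded variables, and it is a convex cone because $e^{z(X+Y)}\le e^{2zX}+e^{2zY}$. We use the conventions $0\cdot(-\infty)=0$ and $0\ln0=0$.

A function $\rho:\mathbf L_{M^+}\to[-\infty,+\infty[$ is *coherent* if it has the following properties:

- (P1) Translation invariance: $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$.
- (P2) Subadditivity: $\rho(X_1+X_2)\le\rho(X_1)+\rho(X_2)$.
- (P3) Monotonicity: $X_1\le X_2$ implies $\rho(X_1)\le\rho(X_2)$.
- (P4) Positive homogeneity: $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda\ge0$.

The rest of this section is needed only for the dual representation. The *relative entropy* of a probability measure $Q\ll P$ with density $q$ is $D_{KL}(Q\parallel P):=\mathrm E(q\ln q)$.

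We also recall that, for $Y\in\mathbf L_{M^+}$, the function $M_Y$ is continuous on $[0,+\infty[$ and

$$M_Y'(z)=\mathrm E\big(Ye^{zY}\big).\tag{1}$$

At $z=0$ this is a right derivative, possibly equal to $-\infty$. Continuity follows by dominated convergence, since $e^{zY}\le1+e^{bY}$ for $0\le z\le b$. Formula (1) follows by monotone convergence, since the quotients $(e^{wY}-e^{zY})/(w-z)$, for $w\ge0$ and $w\ne z$, are integrable and nondecreasing in $w$.

## 3 Entropic Value-at-Risk

**Definition 3.1** ([2]) For $X\in\mathbf L_{M^+}$ and $\alpha\in\,]0,1]$,

$$\mathrm{EVaR}_{1-\alpha}(X):=\inf_{z>0}\big\{z^{-1}\ln\big(M_X(z)/\alpha\big)\big\}.$$

Consider the set

$$\mathbf A:=\{U\in\mathbf L:\mathrm E(e^U)\le\alpha\},$$

which is convex because the exponential function is convex. Given $m\in\mathbb R$ and $t>0$, the bound $X\le m+tU$ holds for some $U\in\mathbf A$ exactly when $(X-m)/t\in\mathbf A$, that is, when $m\ge t\ln(M_X(1/t)/\alpha)$. Hence the definition can be restated as

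$$\mathrm{EVaR}_{1-\alpha}(X)=\inf\{m\in\mathbb R: X\le m+tU\text{ for some }t>0,\ U\in\mathbf A\}.\tag{2}$$

**Theorem 3.1** *For every $\alpha\in\,]0,1]$, the function $\mathrm{EVaR}_{1-\alpha}$ is coherent on $\mathbf L_{M^+}$.*

*Proof* A bound $X\le m+tU$ keeps its form when we add a constant to both sides, decrease $X$, or multiply both sides by $\lambda>0$. By (2), this gives P1, P3, and P4 for $\lambda>0$. For $\lambda=0$, note that $\mathrm{EVaR}_{1-\alpha}(0)=\inf_{z>0}\{-z^{-1}\ln\alpha\}=0$.

Adding two such bounds $X_i\le m_i+t_iU_i$ gives

$$X_1+X_2\le(m_1+m_2)+(t_1+t_2)\,\frac{t_1U_1+t_2U_2}{t_1+t_2}.$$

The fraction belongs to the convex set $\mathbf A$, so $\mathrm{EVaR}_{1-\alpha}(X_1+X_2)\le m_1+m_2$. Taking the infimum over $m_1$ and $m_2$ gives P2. □

The convexity of the exponential function also underlies Hölder's inequality, so this proof has the same root as those in [5–7]. It dispenses with their intermediate steps: Hölder's inequality itself, and the joint convexity or the Legendre transforms through which it is applied.

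We turn to the dual representation, which is stated in [2] for bounded $X$. Put

$$\Im:=\{Q\ll P: D_{KL}(Q\parallel P)\le-\ln\alpha\},$$

where $Q$ ranges over probability measures. Note that $P\in\Im$.

**Theorem 3.2** *Let $\alpha\in\,]0,1]$ and $X\in\mathbf L_{M^+}$. Then $\mathrm E_Q(X)$ exists in $[-\infty,+\infty[$ for every $Q\in\Im$, and*

$$\mathrm{EVaR}_{1-\alpha}(X)=\sup_{Q\in\Im}\mathrm E_Q(X).$$

*Proof* Let $Q\in\Im$ have density $q$, and let $U\in\mathbf A$. On $\{q>0\}$, the inequality $x\le e^x-1$ gives

$$U\le\ln(\alpha q)+\frac{e^U}{\alpha q}-1.$$

The right-hand side is $Q$-integrable, so

$$\mathrm E_Q(U)\le\ln\alpha+D_{KL}(Q\parallel P)+\alpha^{-1}\mathrm E(e^U)-1\le0.$$

Thus any bound $X\le m+tU$ in (2) shows that $\mathrm E_Q(X)$ exists and is at most $m$. Therefore $\mathrm E_Q(X)\le\mathrm{EVaR}_{1-\alpha}(X)$.

Conversely, take any real $m<\mathrm{EVaR}_{1-\alpha}(X)$, and choose $\delta>0$ with $m+\delta\le\mathrm{EVaR}_{1-\alpha}(X)$. By Definition 3.1 and $\alpha\le1$,

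$$f(z):=\mathrm E\big(e^{z(X-m)}\big)\ge\alpha e^{\delta z}\qquad\text{for all }z\ge0.\tag{3}$$

So the continuous function $f$ tends to $+\infty$, and it attains its minimum over $[0,+\infty[$ at some point $s$. There we have

$$f(s)\ge\alpha,\qquad f'(s)\ge0,\qquad sf'(s)=0.$$

Let $Q$ have density $e^{s(X-m)}/f(s)$. By (1),

$$\mathrm E_Q(X)-m=\frac{f'(s)}{f(s)}\ge0,\qquad D_{KL}(Q\parallel P)=\frac{sf'(s)}{f(s)}-\ln f(s)\le-\ln\alpha.\tag{4}$$

Hence $Q\in\Im$ and $\mathrm E_Q(X)\ge m$. Since $m$ was arbitrary, the theorem follows. □

This proof does not use Theorem 3.1. A supremum of expectations satisfies P1–P4, so it establishes coherence and the dual representation together.

An example shows why no exceptional case appears. Let $X$ take the values $1$ and $0$ with probabilities $p$ and $1-p$, where $\alpha\le p<1$. Then $\mathrm{EVaR}_{1-\alpha}(X)=1$, and the infimum in Definition 3.1 is not attained. Every tilted density $e^{zX}/M_X(z)$ with $z\ge0$ is less than $1/p$, so its relative entropy is less than $-\ln\alpha$. The search for such a tilt on the boundary of $\Im$ therefore fails. Our proof needs only a tilt inside $\Im$. For $p<m<1$, it returns the measure with $Q(X=1)=m$.

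## 4 Generalization

The example above is an instance of the first pathological case in [12]. The other two concern moment-generating functions that take the value $+\infty$. One truncation brings both within reach of the same proof. We extend Definition 3.1 to all of $\mathbf L$ by setting $\ln(+\infty)=+\infty$.

**Theorem 4.1** *For $\alpha\in\,]0,1[$ and every $X\in\mathbf L$,*

$$\mathrm{EVaR}_{1-\alpha}(X)=\sup\{\mathrm E_Q(X): Q\in\Im,\ \mathrm E_Q(|X|)<+\infty\}.$$

*Proof* Formula (2) remains valid with $\inf\emptyset=+\infty$. The first part of the proof of Theorem 3.2 thus shows that the supremum is at most the EVaR.

For the converse, take $m$, $\delta$ and $f$ as in (3), where $f$ may now be infinite. Since $f(0)=1>\alpha$, (3) gives $f>\alpha$ on $[0,+\infty[$. It also gives $P(X>m)>0$, for otherwise $f\le1$. Consider the smooth functions

$$f_n(z):=\mathrm E\big(\mathbf 1_{\{|X|\le n\}}e^{z(X-m)}\big).$$

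They increase pointwise to $f$. For large $n$ we have $P(X>m,\ |X|\le n)>0$, so $f_n(z)\to+\infty$ as $z\to+\infty$. For these $n$, the sets $\{z\ge0:f_n(z)\le\alpha\}$ are compact and decreasing, and their intersection is empty. Hence one of them is empty.

Fix such an $n$, let $s$ minimize $f_n$ over $[0,+\infty[$, and let $Q$ have density $\mathbf 1_{\{|X|\le n\}}e^{s(X-m)}/f_n(s)$. Then $\mathrm E_Q(|X|)\le n$, and (4) holds with $f_n$ in place of $f$. Thus $Q\in\Im$ and $\mathrm E_Q(X)\ge m$. □

The restriction $\alpha<1$ cannot be dropped here. For $\alpha=1$ we have $\Im=\{P\}$, and a lognormal loss has a finite mean but an infinite EVaR.

## 5 Concluding Remarks

On $\mathbf L_{M^+}$ and for all $\alpha\in\,]0,1]$, the coherence of the EVaR reduces to the convexity of $\{U:\mathrm E(e^U)\le\alpha\}$. Its dual representation reduces to the inequality $1+x\le e^x$ and the first-order condition at a minimum on a half-line. The larger saving is in the second proof. By working at a level strictly below the EVaR, it never has to decide whether the infimum in the definition or the supremum in the representation is attained. For the same reason, it does not identify the maximizing measures, which are described in [11, 12].
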